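# THE EXACT TRADE-OFF BETWEEN SHARPNESS AND LOCAL RADEMACHER COMPLEXITY FOR WELL-SPECIFIED CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness records how far the average training loss can rise in a parameter ball. Changes in individual losses can cancel in this average, so a recent paper proposes controlling the local Rademacher complexity of the ball as well. We determine how large this complexity can be once the sharpness is known. Consider a $K$-class softmax classifier with cross-entropy loss, and a ball centered at a parameter that gives the true label probabilities. We prove that the expected complexity is at most $\Phi(s)$, where $s$ is the expected sharpness and $\Phi$ is defined by a mutual-information problem. No bound on dimension, smoothness or loss is needed. For every distribution of positive label probabilities and all large sample sizes $n$, smooth models with $O(n)$ parameters attain this bound up to any prescribed error. In the worst case, the complexity is at most $0.569\ldots\sqrt{(K-1)s}+O(s)$ and the expected train–test loss gap is at most $0.804\ldots\sqrt{(K-1)s}+O(s)$. Both leading constants are optimal as $s\to0$. The upper bounds extend to any center fixed before the data are drawn, after its approximation error is added to $s$.

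## 1 INTRODUCTION

A classifier generalizes when its training loss is a reliable guide to its loss on new data. Sharpness-aware minimization (Foret et al., 2021) seeks such classifiers by penalizing the largest rise of the training loss over a ball of radius $\rho$. Whether this quantity accounts for generalization remains disputed (Dinh et al., 2017; Wen et al., 2023).

Anonymous (2026) gives a specific reason for doubt: an average can stay flat while its terms move in opposite directions. Theorem 3.5 of that paper therefore bounds the excess risk using both the sharpness and the Rademacher complexity of a ball around a population-risk minimizer. Its Theorem 4.1 bounds the complexity by a margin term plus $\beta\rho^2/2$, where $\beta$ is a smoothness constant. This leaves a quantitative question: how much complexity can cancellation hide from sharpness?

We answer it for cross-entropy by relabeling the sample. Suppose that a perturbation fits the training labels unusually well. Redraw the labels so that they keep their distribution but tend to avoid their old values. The same perturbation then fits the new labels badly, and the sharpness of the new sample registers this. Rare labels limit the argument, because avoiding an unlikely label changes little. The best relabeling solves a mutual-information problem, and the dual of that problem describes a model that attains the bound.

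The following results concern expectations over an i.i.d. sample, at a center that gives the true label probabilities.

- We bound the local Rademacher complexity by a function $\Phi$ of the sharpness, for every sample size and every continuously parametrized model (Theorem 3.2).
- We show that no smaller function is valid for all sample sizes, separately for each distribution of positive label probabilities (Theorem 4.1).
- We express $\Phi$, within a factor $2e$, through the upper tail of the sample losses. This identifies which margins can hide complexity (Theorem 3.3).
- We find the optimal worst-case constants, as the sharpness tends to zero, for the complexity and the train–test gap (Theorem 3.4 and Corollary 4.2).

### 1.1 RELATED WORK

**Sharpness and Generalization:** Wen et al. (2023) and Schliserman et al. (2025) construct flat empirical minimizers that generalize poorly. Their centers depend on the sample. Ours is fixed, as in Theorem 3.5 of Anonymous (2026). Cheng et al. (2026) compare pairs of sharpness and complexity measures experimentally. The margin bound of Anonymous (2026) applies to every sample and center, but keeps the term $\beta\rho^2/2$ however small the sharpness is. At a well-specified center, our bounds vanish with the expected sharpness and involve no derivative bounds.

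**Local Rademacher Complexity and One-Sided Deviations:** Localized bounds (Bartlett et al., 2005) combine a variance condition with a separate estimate of the size of the class. Classical desymmetrization needs deviations in both directions, whereas sharpness measures only the upward one. Kashlak (2016) compares a sum with its symmetrization at the price of a Wasserstein asymmetry term. The Gaussian comparisons of Talagrand (2002) and Sharma (2024) have errors that grow with the log-cardinality of the class. We know of no earlier determination of the optimal bound in terms of the upward deviation and the label distribution alone.

**Information-Theoretic Tools:** The variational formula for relative entropy underlies the generalization bounds of Russo & Zou (2016) and Xu & Raginsky (2017). Their mutual information describes a learning algorithm, while ours involves a single label. Minimizing information under marginal constraints is familiar from rate–distortion theory (Saldi et al., 2015). Placing exponentially many functions at separated points of a ball is a standard lower-bound device (Feldman, 2016).

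## 2 NOTATION AND PRELIMINARIES

**Notations.** The sample $S=\{z_i=(x_i,y_i)\}_{i=1}^n$ is i.i.d. from $\mathcal D$, with labels in $[K]=\{1,\dots,K\}$ and $K\ge2$. The logits $f_w(x)\in\mathbb R^K$ are measurable in $x$ and continuous in $w\in\mathbb R^d$. The softmax cross-entropy loss is $\ell(w;z)$, with empirical mean $L_S(w)$ and population mean $L_{\mathcal D}(w)$. Logarithms are natural.

Fix $\rho>0$ and a center $w$, independent of $S$, with $L_{\mathcal D}(w)<\infty$. Let $\mathcal W_\rho(w)$ be the closed Euclidean ball of radius $\rho$ around $w$. Let $\mathcal G_\rho(w)$ consist of the differences $\ell(\widetilde w;\cdot)-\ell(w;\cdot)$ with $\widetilde w\in\mathcal W_\rho(w)$. With independent uniform signs $\sigma_i$, put

$$
\mathrm{Sharp}_{S,\rho}(w)=\sup_{g\in\mathcal G_\rho(w)}\frac1n\sum_i g(z_i),\qquad
R_S(\mathcal G_\rho(w))=\mathbb E_\sigma\sup_{g\in\mathcal G_\rho(w)}\frac1n\sum_i\sigma_i g(z_i).
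$$

We study

$$
s=\mathbb E\,\mathrm{Sharp}_{S,\rho}(w),\qquad R=\mathbb E\,R_S(\mathcal G_\rho(w)),\qquad
\mathrm{Gap}=\mathbb E\sup_{\widetilde w\in\mathcal W_\rho(w)}[L_{\mathcal D}(\widetilde w)-L_S(\widetilde w)].
$$

Thus $\mathrm{Gap}$ bounds the expected train–test loss gap of every learner whose output lies in the ball.

Let $p(x)$ be the vector of true label probabilities, and let $\Pi$ be its distribution. Labels of probability zero are omitted from vectors indexed by $[K]$. The Bayes loss is $\ell^*(x,y)=-\log p_y(x)$, and the approximation error of the center is

$$
\Delta=L_{\mathcal D}(w)-\mathbb E\,\ell^*\ge0.
$$

We call the center *well specified* if $\Delta=0$.

**Preliminaries.** Write $e_c$ for a coordinate vector and $|\mu|=\sum_c\mu(c)$. For a probability vector $p$ and a vector $\mu\ge0$, define

$$
H_p(\mu)=\sum_c\mu(c)\log\frac{\mu(c)}{|\mu|p_c},\qquad
\Gamma_p=\Big\{g:\sum_c p_ce^{-g(c)}\le1\Big\},
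$$

where terms with $\mu(c)=0$ vanish. The set $\Gamma_p$ is convex. Gibbs' inequality gives

$$
\sup_{g\in\Gamma_p}-\langle\mu,g\rangle=H_p(\mu). \tag{1}
$$

If $\mu$ has a negative entry, the supremum is $+\infty$.

We also use the following case of the minimax theorem of Sion (1958). Suppose that $F(\mu,g)$ is affine in each argument, $\mu$ ranges over a compact convex set, and $g$ ranges over a convex set, both finite-dimensional. Then $\min_\mu\sup_gF=\sup_g\min_\mu F$.

## 3 BOUNDING LOCAL RADEMACHER COMPLEXITY BY SHARPNESS

The bound is expressed through a guessing problem about one label.

**Definition 3.1.** For $0<t\le1$, let $J_t(p)$ be the minimum of the mutual information $I(A;Y)$ over joint laws with $Y\sim p$, $A\in\{0,1,\dots,K\}$, and

$$
\Pr(A=c,\,Y=c)\ge\frac t2\,p_c,\qquad \Pr(A=c)\le\frac{1+t}2\,p_c\qquad(c\in[K]).
$$

For $r\ge0$, define

$$
\Phi(r)=\inf_{0<t\le1}\frac{r+\mathbb E_{p\sim\Pi}J_t(p)}{t}. \tag{2}
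$$

Here $A$ is a guess of the label, and $A=0$ means abstention. The guess must detect each class sufficiently often without naming it too often. Revealing $Y$ with probability $t/2$ and abstaining otherwise is feasible. The function $\Phi$ is finite, concave and nondecreasing, and it depends only on $\Pi$.

**Theorem 3.2.** *For every sample size, radius and center fixed independently of the sample,*

$$
R\le\Phi(s+\Delta).
$$

Appendix A contains the proof. If all loss differences lie in $[-a,a]$, McDiarmid's inequality gives a version for the observed sample. With probability at least $1-\delta$,

$$
R_S(\mathcal G_\rho(w))\le\Phi\big(\mathrm{Sharp}_{S,\rho}(w)+\Delta+\varepsilon_n\big)+\varepsilon_n,
\qquad \varepsilon_n=a\sqrt{2\log(2/\delta)/n}.
$$

The next result evaluates $\Phi$ up to a universal factor.

**Theorem 3.3.** *Let*

$$
\Psi(r)=\inf_{u\ge\log2}\big\{e^ur+\mathbb E(\ell^*-u)_+\big\}.
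$$

*Then $\Psi(r)/(2e)\le\Phi(r)\le\Psi(r)$, and $\mathrm{Gap}\le\frac32\Psi(s+\Delta)$. If all $K$ label probabilities are almost surely at least $p_{\min}>0$, then $\Phi(r)\le(1/p_{\min}-1)\,r$.*

At a well-specified center, this is a bound in terms of margins. A sample with margin $m=f_{w,y}(x)-\max_{c\ne y}f_{w,c}(x)$ has $\ell^*\le\log(1+(K-1)e^{-m})$. It contributes to the tail term only if

$$
m<\log\frac{K-1}{e^u-1}.
$$

For large $u$, the complexity beyond $e^us$ is therefore charged entirely to confidently misclassified samples. In a binary problem with $|m|\le M$, the last assertion of the theorem gives $R\le e^Ms$. If instead $\Pr(\ell^*>u)\asymp e^{-\alpha u}$ as $u\to\infty$, then $\Phi(r)\asymp r^{\alpha/(\alpha+1)}$ as $r\to0$.

We can also remove the dependence on $\Pi$. Set

$$
\gamma=\max_{x>0}\frac{\log(1+x)}{\sqrt x}=0.8047\ldots
$$

**Theorem 3.4.** *In the setting of Theorem 3.2, with $r=s+\Delta$,*

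$$
R\le\gamma\sqrt{\frac{(K-1)r}{2}}+14r,\qquad
\mathrm{Gap}\le\gamma\sqrt{(K-1)r}+15r.
$$

Theorems 3.3 and 3.4 are proved in Appendix B. At a well-specified center and for fixed $K$, vanishing expected sharpness thus forces both quantities to vanish, however fast the number of parameters grows.

## 4 CLASSIFIERS THAT ATTAIN THE BOUNDS

### 4.1 Optimality for Every Distribution of Label Probabilities

Theorem 3.2 is asymptotically exact, even among smooth models that satisfy a Bernstein condition.

**Theorem 4.1.** *Let $\Pi$ be any distribution on probability vectors with $K$ positive entries, and fix $r,\delta,\rho>0$. There is a constant $C$, depending on these choices, with the following property. For every $n\ge C$, there are a data distribution with $p(x)\sim\Pi$ and a classifier with at most $Cn$ parameters, well specified at $w$, such that*

$$
s\le r\qquad\text{and}\qquad R\ge\Phi(r)-\delta.
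$$

*The logits are infinitely differentiable in the parameters and constant near $w$. Each sample loss is $C$-Lipschitz and $C$-smooth. Every $g\in\mathcal G_\rho(w)$ satisfies $|g|\le C$ and $\mathbb Eg^2\le C\,\mathbb Eg$.*

Consequently, $\Phi(r)$ is exactly the supremum of $R$ over all sample sizes and all well-specified models with $p(x)\sim\Pi$ and $s\le r$. The linear number of parameters has the optimal order among uniformly Lipschitz models, since Dudley's entropy bound gives $R=O(\sqrt{d/n})$ for such models.

**Corollary 4.2.** *Fix $K\ge2$ and $\delta\in(0,1)$. For every sufficiently small $r>0$ and all $n$ sufficiently large in terms of $r$, there is a smooth well-specified model with*

$$
s\le r,\qquad R\ge(1-\delta)\,\gamma\sqrt{(K-1)r/2}.
$$

*There is also one with $s\le r$ and $\mathrm{Gap}\ge(1-\delta)\,\gamma\sqrt{(K-1)r}$.*

Both results are proved in Appendix C. The corollary confirms that the cancellation described by Anonymous (2026) can be substantial: the ratio $R/s$ is unbounded, even at the true parameter.

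### 4.2 The Role of the Approximation Error

The term $\Delta$ cannot be omitted, even at a population-risk minimizer. Take $K=2$, let every label be $1$, and let $x$ be uniform on $[N]$. Using the disjoint bumps of Appendix C, indexed by sets $U\subseteq[N]$ with $|U|\le n$, define

$$
\ell(\widetilde w;x)=\log2+\sum_U\psi_U(\widetilde w)\Big(\frac nN-\frac12\mathbf 1\{x\in U\}\Big).
$$

This function is positive, so it is the cross-entropy of a smooth binary logit. The center minimizes the population risk, and $s\le n/N$. When the inputs are distinct, the choice $U=\{x_i:\sigma_i=-1\}$ gives $R_S\ge1/4$. Hence $s\to0$ and $\liminf R\ge1/4$ as $N\to\infty$.

## 5 CONCLUSION

For well-specified softmax classifiers, the label distribution determines exactly how much local Rademacher complexity can accompany a given expected sharpness. The bound is linear when label probabilities are bounded below, and has square-root order in the worst case.

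The results do not cover centers chosen from the data. Exactness is proved as $n\to\infty$, using constructed models. For the train–test gap we obtain the optimal worst-case leading constant, but not the exact curve for each label distribution.

## A PROOF OF THEOREM 3.2

**Reduction.** Assume that $r=s+\Delta$ is finite. All suprema can be taken over a countable dense subset of the ball, since sample losses are continuous and $L_{\mathcal D}$ is lower semicontinuous. By monotone convergence, it suffices to treat a finite subset containing $w$. This restriction can only decrease $r$.

Let $h_{\widetilde w}(x,c)=\ell(\widetilde w;(x,c))+\log p_c(x)$. Then $h_{\widetilde w}(x,\cdot)\in\Gamma_{p(x)}$. These functions differ from the loss differences by one fixed integrable function of mean $\Delta$. Hence

$$
r=\mathbb E\max_{\widetilde w}\frac1n\sum_ih_{\widetilde w}(z_i),\qquad
R=\mathbb E\max_{\widetilde w}\frac1n\sum_i\sigma_ih_{\widetilde w}(z_i). \tag{3}
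$$

In particular, each $h_{\widetilde w}$ is integrable with mean at most $r$.

In Definition 3.1, write $\Pr(A=a,Y=c)=\frac12p_a\mu_a(c)$ for $a\in[K]$, and $\Pr(A=0,Y=c)=\mu_0(c)$. The definition becomes

$$
J_t(p)=\min\Big\{H_p(\mu_0)+\frac12\sum_ap_aH_p(\mu_a)\Big\}, \tag{4}
$$

subject to

$$
\mu_a\ge te_a,\qquad|\mu_a|\le1+t,\qquad\mu_0=p-\frac12\sum_ap_a\mu_a\ge0. \tag{5}
$$

The feasible joint laws form a compact set with closed graph in $p$, and mutual information is continuous. We may therefore choose a minimizer measurably in $p$.

**Relabeling.** Fix $t\in(0,1]$, and use this minimizer at $p=p(x)$. Let $\nu=\mu_0/|\mu_0|$, taking $\nu=p$ if $\mu_0=0$. Define

$$
P_{y,-1}=\mu_y-te_y+(1+t-|\mu_y|)\nu,\qquad P_{y,+1}=te_y+(1-t)\nu.
$$

By (5), both are probability vectors. Denote the coefficient of $\nu$ in $P_{y,\sigma}$ by $b_{y,\sigma}\ge0$. Averaging over $y\sim p$ and a uniform sign gives

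$$
\mathbb E\,b_{y,\sigma}=1-\frac12\sum_ap_a|\mu_a|=|\mu_0|,\qquad
\mathbb E\,P_{y,\sigma}=\frac12\sum_ap_a\mu_a+\mu_0=p. \tag{6}
$$

For every $h\in\Gamma_p$, equation (1) implies

$$
\langle P_{y,\sigma},h\rangle\ge t\sigma h(y)-\mathbf 1\{\sigma=-1\}H_p(\mu_y)-b_{y,\sigma}H_p(\nu). \tag{7}
$$

The two subtracted terms do not depend on $h$. By (4) and (6), their sum has mean $J_t(p)$.

Given $(S,\sigma)$, draw $y_i'$ independently from $P_{y_i,\sigma_i}$, computed at $p(x_i)$. By (6), the pairs $(x_i,y_i')$ are i.i.d. from $\mathcal D$. Let $\widehat w=\widehat w(S,\sigma)$ attain the second maximum in (3). Applying the first identity in (3) to the new sample, and then (7), gives

$$
r\ge\mathbb E\frac1n\sum_ih_{\widehat w}(x_i,y_i')
=\mathbb E\frac1n\sum_i\big\langle P_{y_i,\sigma_i},h_{\widehat w}(x_i,\cdot)\big\rangle
\ge tR-\mathbb EJ_t(p(x)).
$$

Rearranging and taking the infimum over $t$ proves the theorem. ∎

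## B PROOFS OF THEOREMS 3.3 AND 3.4

Call probability vectors $(Q_a)_a$ *admissible* for $(p,t)$ if

$$
\sum_ap_aQ_a=p,\qquad Q_a(a)\ge\frac t{1+t}\quad\text{for every }a.
$$

For such a family, set $D=(1+t)\sum_ap_a\mathrm{KL}(Q_a\|p)$.

**Lemma B.1.** *For $0<t\le1$, every admissible family satisfies $J_t(p)\le D/2$. If admissible families are chosen measurably in $x$, then, with $r=s+\Delta$,*

$$
\mathrm{Gap}\le r+\frac{r+\mathbb ED}{t}.
$$

*Proof.* In (4), take $\mu_a=(1+t)Q_a$. Then $\mu_0=(1-t)p/2$, so $H_p(\mu_0)=0$. This proves the first claim.

For the second, use the reduction of Appendix A. Relabel each sample from $P_y=(1+t)Q_y-te_y$. These are probability vectors with mean $p$, so the new sample is again i.i.d. from $\mathcal D$. Evaluate it at a minimizer $\widehat w$ of the original training loss. Equation (1) gives

$$
r\ge-t\,\mathbb E\frac1n\sum_ih_{\widehat w}(z_i)-\mathbb ED.
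$$

Every $h_{\widetilde w}$ has population mean at most $r$, so $\mathrm{Gap}\le r-\mathbb E\frac1n\sum_ih_{\widehat w}(z_i)$. Combining the two inequalities completes the proof. ∎

**Lemma B.2.** *For $0<t\le1/2$, there is an admissible family, measurable in $p$, satisfying both*

$$
D\le(1+t)\,t\sum_ap_a\Big(\log\frac t{p_a}\Big)_+
\qquad\text{and}\qquad
D\le(K-1)\,t^2\Big(\frac{\gamma^2}4+2.2\,t\Big).
$$

*Proof.* Put

$$
\eta_a=(t-p_a)_+,\qquad\nu_a=\frac{p_a(1-\eta_a)}{\sum_cp_c(1-\eta_c)},\qquad Q_a=\eta_ae_a+(1-\eta_a)\nu.
$$

Then $\sum_ap_aQ_a=p$ and $\nu_a\ge p_a(1-\eta_a)$. If $p_a\ge t$, then $Q_a(a)\ge t$. Otherwise $p_a+\eta_a=t$, and

$$
Q_a(a)\ge\eta_a+(1-\eta_a)^2p_a\ge t-2\eta_ap_a\ge t-\frac{t^2}2\ge\frac t{1+t}.
$$

Thus the family is admissible.

Let $\mathrm{kl}$ denote relative entropy between Bernoulli laws. Since $p$ is the mixture of the $Q_a$, and $Q_a$ is proportional to $\nu$ away from $a$,

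$$
\sum_ap_a\mathrm{KL}(Q_a\|p)\le\sum_ap_a\mathrm{KL}(Q_a\|\nu)
=\sum_{a:\,p_a<t}p_a\,\mathrm{kl}\big(\eta_a+(1-\eta_a)\nu_a\,\big\|\,\nu_a\big). \tag{8}
$$

The map $b\mapsto\mathrm{kl}(\eta+(1-\eta)b\,\|\,b)$ is nonincreasing. Indeed, the channel that changes $0$ to $1$ with probability $(b'-b)/(1-b)$ carries the pair of laws at $b$ to the pair at $b'>b$, and data processing applies.

We may therefore replace $\nu_a$ in (8) by $p_a(1-\eta_a)$. With $q=\eta_a+(1-\eta_a)^2p_a\le t$, the resulting relative entropy is

$$
q\log\frac q{p_a}+(1-2q)\log(1-\eta_a)\le t\log\frac t{p_a}-(1-2t)\eta_a. \tag{9}
$$

Dropping the last term proves the first estimate.

For the second, write $p_a=ut$ with $0<u<1$. The definition of $\gamma$, applied to $x=(1-u)/u$, gives

$$
u\log\frac1u\le\gamma\sqrt{u(1-u)}\le\frac{\gamma^2}4+u(1-u).
$$

Hence $p_a$ times the right side of (9) is at most $\gamma^2t^2/4+t^3/2$.

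If $t\le1/K$, at most $K-1$ labels have $p_a<t$. Otherwise $K\le(K-1)(1+2t)$. In both cases,

$$
D\le(K-1)t^2(1+t)(1+2t)\Big(\frac{\gamma^2}4+\frac t2\Big)\le(K-1)t^2\Big(\frac{\gamma^2}4+2.2\,t\Big),
$$

where we used $t\le1/2$ and $\gamma^2<0.65$. ∎

**Proof of Theorem 3.3.** Apply both lemmas with $t=e^{-u}$. The first estimate of Lemma B.2 reads $\mathbb ED\le(1+t)t\,\mathbb E(\ell^*-u)_+$. It yields $\Phi\le\Psi$ and $\mathrm{Gap}\le\frac32\Psi(s+\Delta)$.

If all probabilities are at least $p_{\min}$, take $t=p_{\min}/(1-p_{\min})\le1$. The family $Q_a=p$ is admissible and has $D=0$, which gives the linear bound.

For the lower bound, take any feasible point of (5). Data processing and the inequality $\mathrm{kl}(q\|b)\ge q\log(q/b)-q$ give

$$
H_p(\mu_a)\ge\mu_a(a)\log\frac{\mu_a(a)}{e|\mu_a|p_a}.
$$

Also $H_p\ge0$, $\mu_a(a)\ge t$ and $|\mu_a|\le2$. Therefore

$$
J_t(p)\ge\frac t2\sum_ap_a\Big(\log\frac t{2ep_a}\Big)_+.
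$$

With $u=\log(2e/t)\ge\log 2$, the expression minimized in (2) is at least $e^ur/(2e)+\frac12\mathbb E(\ell^*-u)_+\ge\Psi(r)/(2e)$. ∎

**Proof of Theorem 3.4.** For $0<t\le1/2$, Theorem 3.2 and the two lemmas give

$$
R\le\frac rt+(K-1)\Big(\frac{\gamma^2t}8+1.1\,t^2\Big),\qquad
\mathrm{Gap}\le r+\frac rt+(K-1)\Big(\frac{\gamma^2t}4+2.2\,t^2\Big).
$$

For $r=0$, let $t\to0$. Otherwise choose $t^2=8r/(\gamma^2(K-1))$ in the first bound and $t^2=4r/(\gamma^2(K-1))$ in the second. Since $8.8/\gamma^2<14$, each claim follows whenever its chosen $t$ is at most $1/2$.

For larger $r$, keep $t=1/2$. The displayed bounds then grow in $r$ with slopes $2$ and $3$, while the claimed bounds have slopes at least $14$. ∎

## C PROOFS OF THEOREM 4.1 AND COROLLARY 4.2

We first solve a problem about one sample, and then turn its solution into a classifier.

Adding $v\in\mathbb R^K$ to the logits $\log p$ changes the loss of label $c$ by

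$$
g_{p,v}(c)=\log\sum_kp_ke^{v_k}-v_c.
$$

These vectors are exactly the elements of $\Gamma_p$ for which the defining inequality is an equality.

Draw $p\sim\Pi$ and $y\sim p$. Independently, draw $\xi$ uniformly from $[0,1]$ and a uniform sign $\sigma$. Put $\omega=(y,\sigma)\in\Omega=[K]\times\{\pm1\}$.

A *strategy* is a measurable map, with finitely many values, from $(p,\xi)$ to a tuple of logit increments $(v_0,(v_\omega)_{\omega\in\Omega})$. The increment $v_0$ is a default, and $v_\omega$ will be used to memorize a sample with label and sign $\omega$. Write $g_0=g_{p,v_0}$ and $g_\omega=g_{p,v_\omega}$, and define

$$
k_\omega=\max_c[g_\omega(c)-g_0(c)],\qquad
\mathrm{Gain}=\mathbb E[\sigma g_\omega(y)],\qquad
\mathrm{Cost}=\mathbb E[g_0(y)+k_\omega].
$$

We have $k_\omega\ge0$, because one probability vector cannot exceed another in every coordinate. Also $\mathbb Eg_0(y)\ge0$, because it is an average of relative entropies.

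**Lemma C.1.** *For $r>0$, the value $V(r)=\sup\{\mathrm{Gain}:\mathrm{Cost}\le r\}$ is at least $\Phi(r)$.*

*Proof.* **Duality for fixed $p$.** Let $t\le1$, and consider

$$
F(\mu,g)=-\Big\langle p-\frac12\sum_ap_a\mu_a,\,g_0\Big\rangle-\frac12\sum_ap_a\langle\mu_a,g_a\rangle.
$$

Here $\mu_a\ge te_a$, $|\mu_a|\le1+t$, and $g_0,\dots,g_K\in\Gamma_p$. By (1), the supremum over $g_0$ enforces $\mu_0\ge0$, so $\min_\mu\sup_gF=J_t(p)$. Apply Sion's theorem and minimize over each $\mu_a$ to obtain

$$
J_t(p)=\sup_g\Big\{-\langle p,g_0\rangle+\frac12\sum_ap_a\Big[t\big(g_0(a)-g_a(a)\big)-\max_c\big(g_a(c)-g_0(c)\big)_+\Big]\Big\}. \tag{10}
$$

Subtracting $b\ge0$ from all entries of a vector $g_a$ with $a\ge1$ does not decrease this objective. Subtracting $b$ from all entries of $g_0$ increases it by at least $b(1-t/2-1/2)\ge0$. We may thus restrict to vectors of the form $g_{p,v}$, for which the positive parts are unnecessary.

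Set $v_{(a,-1)}=v_a$ and $v_{(a,+1)}=v_0$. The objective in (10) is then the value of $t\,\mathrm{Gain}-\mathrm{Cost}$ conditional on $p$.

For $t>1$, take $v_0=v_{(a,-1)}=0$ and $v_{(a,+1)}=-Me_a$. The conditional value is $(t-1)M/2+O(1)$, which tends to infinity with $M$.

**Integration over $p$.** The conditional value is continuous in the tuple and in $p$. Enumerate the rational tuples, starting with the zero tuple, and choose at each $p$ the best of the first $L$. This is a strategy. Monotone convergence as $L\to\infty$ gives

$$
\sup\{t\,\mathrm{Gain}-\mathrm{Cost}\}\ \ge\
\begin{cases}\mathbb EJ_t(p),&0<t\le1,\\ +\infty,&t>1.\end{cases} \tag{11}
$$

**The cost constraint.** Strategies can be mixed by splitting the range of $\xi$. Hence $V$ is concave, nonnegative and nondecreasing on $[0,\infty)$. If $V(r)=\infty$, there is nothing to prove. Otherwise $V$ is finite everywhere and has a supergradient $\lambda\ge0$ at $r$. Every strategy then satisfies

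$$
\mathrm{Gain}\le V(r)+\lambda(\mathrm{Cost}-r).
$$

If $\lambda<1$, choose $t>1$ with $t\lambda\le1$. Since costs are nonnegative, $t\,\mathrm{Gain}-\mathrm{Cost}$ is bounded above, contradicting (11). Thus $\lambda\ge1$. Taking $t=1/\lambda$ in (11) gives $\mathbb EJ_t\le tV(r)-r$, so $V(r)\ge\Phi(r)$. ∎

**Lemma C.2.** *Fix a strategy, $\rho>0$ and $\varepsilon>0$. For all large $n$, there is a well-specified model with $p(x)\sim\Pi$, with $O(n)$ parameters and with the regularity stated in Theorem 4.1, such that*

$$
s\le\mathrm{Cost}+4\varepsilon,\qquad R\ge\mathrm{Gain}-3\varepsilon,\qquad\mathrm{Gap}\ge-\mathbb Eg_\omega(y)-3\varepsilon.
$$

*The implied constant and the regularity constants do not depend on $n$.*

*Proof.* **Inputs.** Choose $B\ge1$ bounding all $|g_0(c)|$, $|g_\omega(c)|$ and $k_\omega$. For fixed $v$, the vector $g_{p,v}$ is uniformly continuous in $p$. We can therefore partition the pairs $(p,\xi)$ into a finite set $\Theta$ of types such that, on each type, the strategy is constant and every $k_\omega$ varies by at most $\varepsilon$.

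Let $\bar k(\theta,\omega)$ be the supremum of $k_\omega$ on type $\theta$. Then $0\le\bar k\le B$ and $\mathbb E\bar k\le\mathbb Ek_\omega+\varepsilon$.

Set $N=\lceil nB/\varepsilon\rceil$. An input is $x=(p,\xi,j)$, with $j$ independent and uniform on $[N]$, and its label has law $p$. Say that a sample *collides* if another sample has the same index $j$. The expected fraction of colliding samples is at most $n/N\le\varepsilon/B$.

**Tables.** A table is a map $T:[N]\to(\Theta\times\Omega)\cup\{\varnothing\}$. Put $\bar k(\varnothing)=0$, and call $T$ *allowed* if

$$
\sum_{j=1}^N\bar k(T(j))\le n(\mathbb E\bar k+\varepsilon). \tag{12}
$$

At an input of type $\theta$ and index $j$, define $v_T(x)=v_\omega$ if $T(j)=(\theta,\omega)$, and $v_T(x)=v_0$ otherwise. Let $g_T(z)$ be the resulting loss change. There are at most $(2K|\Theta|+1)^N\le2^d$ tables, for an integer $d=O(n)$.

**Parameters.** In the ball $\mathcal W_\rho(w)\subset\mathbb R^d$, take a maximal set that contains $w$ and has pairwise distances at least $\rho/3$. The balls of radius $\rho/3$ around its points cover $\mathcal W_\rho(w)$. By volume, it has at least $3^d\ge2^d+1$ points. Assign a distinct point $w_T\ne w$ to each allowed table.

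Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define

$$
\psi_T(\widetilde w)=\chi\big(36\|\widetilde w-w_T\|^2/\rho^2\big),\qquad
f_{\widetilde w}(x)=\log p+\sum_{T\text{ allowed}}\psi_T(\widetilde w)\,v_T(x).
$$

At most one bump is nonzero at any point, and all bumps vanish near $w$. In particular, the center is well specified. The gradients and Hessians of the bumps have operator norms bounded independently of $d$. The increments are bounded, so the losses are Lipschitz and smooth uniformly in $n$.

Every loss difference $g$ is bounded by a constant $B'$ independent of $n$ and satisfies $\mathbb Ee^{-g}=1$. Hence

$$
\mathbb Eg=\mathbb E(e^{-g}-1+g)\ge\tfrac12e^{-B'}\mathbb Eg^2,
$$

which is the Bernstein condition.

**Sharpness.** Every parameter gives logits $\log p+\tau v_T$ for an allowed $T$ and some $\tau\in[0,1]$. Cross-entropy is convex in the logits, so the largest training loss occurs at $\tau=0$ or $\tau=1$.

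Each sample satisfies $g_T(z_i)\le g_0(z_i)+\bar k(T(j_i))$. The noncolliding samples have distinct indices, so (12) bounds the sum of their $\bar k$ terms. Each colliding sample adds at most $B$. If $\zeta$ is the colliding fraction, then

$$
\mathrm{Sharp}_{S,\rho}(w)\le\Big(\frac1n\sum_ig_0(z_i)\Big)_++\mathbb E\bar k+\varepsilon+B\zeta.
$$

Since $\mathbb Eg_0(y)\ge0$, the first term has expectation at most $\mathbb Eg_0(y)+B/\sqrt n$. Thus $s\le\mathrm{Cost}+3\varepsilon+B/\sqrt n$.

**Complexity and gap.** Given $(S,\sigma)$, set $T(j_i)=(\theta_i,(y_i,\sigma_i))$ for each noncolliding sample, where $\theta_i$ is its type. Set all other entries to $\varnothing$. The left side of (12) is at most $\sum_i\bar k(\theta_i,\omega_i)$. By Chebyshev's inequality, the table is allowed except with probability at most $B^2/(n\varepsilon^2)$.

Use $w_T$ when the table is allowed, and use $w$ otherwise. On noncolliding samples, $g_T(z_i)=g_{\omega_i}(y_i)$. On colliding samples, the two values differ by at most $2B$. Therefore

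$$
R\ge\mathbb E[\sigma g_\omega(y)]-2B\,\mathbb E\zeta-\frac{B^3}{n\varepsilon^2}
\ge\mathrm{Gain}-2\varepsilon-\frac{B^3}{n\varepsilon^2}.
$$

All loss differences have nonnegative population mean. The same choice of parameter therefore gives

$$
\mathrm{Gap}\ge-\mathbb Eg_\omega(y)-2\varepsilon-\frac{B^3}{n\varepsilon^2}.
$$

Taking $n$ large proves the lemma. ∎

**Proof of Theorem 4.1.** By (2), $\Phi(r')\ge(r'/r)\Phi(r)$ for $0<r'<r$. Choose such an $r'$ with $\Phi(r')\ge\Phi(r)-\delta/3$. Lemma C.1 supplies a strategy with cost at most $r'$ and gain at least $\Phi(r)-2\delta/3$. Apply Lemma C.2 with $\varepsilon=\min\{(r-r')/4,\delta/9\}$. ∎

**Proof of Corollary 4.2.** Let $\Pi$ be concentrated at

$$
p=(\pi,\dots,\pi,1-(K-1)\pi),
$$

with $\pi>0$ small, and let $x_*$ attain the maximum defining $\gamma$. For $a<K$, let $v^a$ be an increment that raises the probability of label $a$ to $(1+x_*)\pi$ and rescales the others proportionally. It lowers the loss of label $a$ by $\log(1+x_*)$. It raises every other loss by

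$$
\log\frac{1-\pi}{1-(1+x_*)\pi}=(1+o(1))\,x_*\pi\qquad(\pi\to0).
$$

First take $v_{(a,-1)}=v^a$ for $a<K$, and set all other increments to zero. Then

$$
\mathrm{Gain}=\frac{K-1}2\,\pi\log(1+x_*),\qquad
\mathrm{Cost}=(1+o(1))\frac{K-1}2\,x_*\pi^2.
$$

Hence $\mathrm{Gain}=(1+o(1))\,\gamma\sqrt{(K-1)\,\mathrm{Cost}/2}$.

Next use $v^a$ for both signs. The cost doubles, and

$$
-\mathbb Eg_\omega(y)=(K-1)\pi\log(1+x_*)=(1+o(1))\,\gamma\sqrt{(K-1)\,\mathrm{Cost}}.
$$

In each case, for small $r$, continuity lets us choose $\pi$ so that $\mathrm{Cost}=(1-\delta)r$. Since $\sqrt{1-\delta}>1-\delta$, Lemma C.2 with sufficiently small $\varepsilon$ gives the stated bounds. ∎
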